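# Communicating Timed Processes with Imprecise Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study acyclic networks of timed automata, without global clocks, that exchange messages over unbounded FIFO channels and test their ages. Reachability is known to be undecidable for three such automata, by a proof that needs their clocks to agree forever. We ask whether a tolerance helps. The verifier must report every target that is reachable, but it may also report one that becomes reachable when all timing constraints are relaxed by a factor $\rho$ and an additive term $\Delta$. We show that no tolerance suffices in general: for every $\rho$ and $\Delta$, the problem is undecidable for a pipeline of six one-clock automata, and also for a network of six automata with diameter three. On stars, in contrast, any non-zero tolerance suffices: the problem is decidable in dense time, and is PSPACE-complete for each fixed star. Hence, with a non-zero tolerance, it is decidable for acyclic networks of diameter at most $d$ exactly when $d\le2$.

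## 1 Introduction

Finite-state processes with perfect FIFO channels are Turing powerful [5], but their reachability problem is decidable when the network has no undirected cycle [15]. Abdulla, Atig and Krishna [1] showed that time destroys this result. In their *communicating timed automata* (CTA), the processes are timed automata and a receiver can test the age of a message. Three processes and two channels already give undecidability, without global clocks. Clemente [6] then located the exact border in dense time: an acyclic topology is decidable if and only if each connected component has at most one channel with inequality tests on ages.

These undecidability proofs store a counter as the lag of one process behind another. The lag has to stay correct to within one time unit throughout an arbitrarily long computation. No distributed system has such clocks. The proofs therefore leave open whether one can verify the networks that are safe *with room to spare*.

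We study this question as a gap problem. Let $\mathcal N^{\rho,\Delta}$ be the network $\mathcal N$ with every timing interval $[a,b]$ widened to $[a/\rho-\Delta,\ \rho b+\Delta]$. The task is to distinguish networks in which a target is reachable from networks in which it is unreachable even after widening.

Our first result is that the gap problem is undecidable on acyclic networks **however large $\rho$ and $\Delta$ are**. Six processes with one clock each suffice, even if every duration may be wrong by a factor of a million. The reason is that an unbounded channel lets one part of a network stand still, accumulating no drift, while another part computes for a long time. Two such parts can take turns to exponentiate, and the height of a tower of exponentials survives errors by any constant factor.

Our second result is that the gap problem is decidable on stars **however small the non-zero tolerance is**. For each fixed star it is PSPACE-complete, like reachability for one timed automaton. This covers the pipeline, star and broom topologies on three processes that are shown undecidable in [1].

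**Related Work.** The representation of lags by counters, and the rescheduling of acyclic communication as rendezvous, come from work on exact clocks [14, 7, 1, 6]. We use both. Drift and guard enlargement for timed automata were studied by Puri [18] and De Wulf et al. [8], who decide whether some positive perturbation is safe. The gap formulation follows Fränzle [9] and the $\delta$-decisions of Gao, Avigad and Clarke [10].

Noise is known to yield decidability for robust systems on bounded state spaces [9, 3, 4], but lags are unbounded. Henzinger and Raskin [13] prove undecidability under a topological notion of robustness, in which the tolerance may shrink with the run. Ours is fixed in advance. Analytic systems can simulate Turing machines under small absolute errors [11], using rounding functions that CTA do not have. Counter machines with unbounded losses have decidable reachability [16].

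| Acyclic CTA, no global clocks | Exact reachability [1, 6] | Gap problem, non-zero tolerance | Where |
|---|---|---|---|
| Two processes | Decidable | PSPACE-complete | Theorem 5 |
| Any fixed star with at least three processes | Undecidable | PSPACE-complete | Theorem 5 |
| Pipeline of six processes | Undecidable | Undecidable for all $\rho,\Delta$ | Theorem 1 |
| A six-process polytree of diameter three | Undecidable | Undecidable for all $\rho,\Delta$ | Theorem 1 |
| Any polytree with four disjoint channels | Undecidable | Undecidable for all $\rho,\Delta$ | Theorem 1 |
| Other polytrees with four or five processes | Undecidable | Open | |

*Table 1. Summary of results.*

## 2 Preliminaries

For reals $a,b\ge0$ and $\lambda\ge1$, write $a\approx_\lambda b$ if $a\le\lambda b$ and $b\le\lambda a$. On vectors this is read coordinatewise. Logarithms are to base 2.

**Timed automata.** A timed automaton [2] has finitely many locations, one of them initial, and finitely many real-valued clocks. A transition $(l,g,op,Y,l')$ tests the guard $g$, performs the operation $op$ and resets the clocks in $Y$. A guard is a conjunction of conditions $x\in I$. Intervals $I$ have non-negative rational endpoints written in binary, and may be unbounded above. As in [1], there are no location invariants.

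**Topologies.** A *polytree* is an orientation of a tree, and its diameter is that of the tree. A *pipeline* is a directed path. A *star* is a polytree in which one vertex, the *hub*, is an endpoint of every edge. Its edges may point either way. The stars are the polytrees of diameter at most two.

## 3 Communicating Timed Automata (CTA)

A CTA $\mathcal N$ has a directed graph as its topology. Each vertex, or *process*, carries a timed automaton with its own clocks. Each edge $c$ is a channel. An operation is $\mathsf{nop}$, a write $c!m$ by the source of $c$, or a read $c?(m\in I)$ by its destination. Messages $m$ come from a finite alphabet.

**Configurations and transitions.** A configuration gives the locations, the clock values, and for each channel a queue of messages with their ages. Initially all clocks are zero and all queues are empty. A delay increases all clocks and ages by the same real amount. A write appends a message of age zero. A read removes the oldest message, provided that it is $m$ and its age lies in $I$. A *target* is a tuple of locations.

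**Imprecise clocks.** For rationals $\rho\ge1$ and $\Delta\ge0$, the CTA $\mathcal N^{\rho,\Delta}$ replaces each interval with endpoints $a\le b$, in guards and in reads, by
$$[a/\rho-\Delta,\ \rho b+\Delta]\cap[0,\infty).$$
This includes all behaviours in which clocks and ages advance at independent, varying rates in $[1/\rho,\rho]$ and are read with an error of at most $\Delta/\rho$. The tolerance is *non-zero* if $(\rho,\Delta)\ne(1,0)$.

**The Gap Problem.** Given $\mathcal N$ and a target, answer YES if the target is reachable in $\mathcal N$, and NO if it is unreachable in $\mathcal N^{\rho,\Delta}$. Otherwise either answer is allowed. Our lower bounds produce only instances of the first two kinds.

Topologies with an undirected cycle are undecidable without any timing constraints [15], and connected components can be analysed separately. We therefore consider polytrees.

## 4 Acyclic CTA

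### 4.1 Undecidable Reachability with Arbitrary Imprecision

A *track* is a pair of channels $A\to B$ and $B'\to D$ such that either $B=B'$ or the four endpoints are distinct.

**Theorem 1.** *Let $\mathcal T$ be a polytree containing two tracks with no process in common. For every $\rho\ge1$ and $\Delta\ge0$, the gap problem is undecidable for CTA with topology $\mathcal T$ and at most one clock per process.*

The theorem applies to the pipeline of six processes, and to every polytree with four channels that have no endpoint in common. It also applies to two pipelines of three processes whose middle processes are joined by a channel. This last topology has diameter three.

We give the construction here and prove its three lemmas in Appendix A.

#### 4.1.1 Counter Machines

We use Minsky's one-register form of two-counter machines [17]. The register $n$ is initially 1. A transition is labelled $(d,m,r)$, where $1\le d,m\le3$ and $0\le r<d$. It is enabled if $n=dk+r$ for some $k\in\mathbb N$, and it sets $n$ to $mk+r$.

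Encode two counters as $2^{c_1}3^{c_2}$, and let $p\in\{2,3\}$. The labels $(1,p,0)$ and $(p,1,0)$ then give increments and decrements, and the labels $(p,p,r)$ give tests. Halting is therefore undecidable.

#### 4.1.2 The Encoding

**Words.** The first track has *step letters* $u,v,w$, a *test* $\alpha$ for the pair $(u,v)$, and a test $\beta$ for the pair $(v,w)$. The second track has primed copies of these letters. The start of a word counts as an occurrence of every test.

- A word is *exact* if every prefix satisfies $\#u\le\#v\le\#w$ and $\#u'\le\#v'\le\#w'$, with equality for the tested pair at each test.
- A word is *$C$-valid*, for an integer $C\ge1$, if between consecutive occurrences of any one test, the counts of the two letters of its pair are related by $\approx_C$.

The first track is *at rest* if no $u$ follows the last $\alpha$, and no $v$ or $w$ follows the last $\beta$. Its *value* is the number of letters $v$ after the last $\alpha$. The same terms apply to the second track.

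**Widgets.** Let $M=2C^2$, and let $s$ be a large integer, fixed in Appendix A in terms of $C$. The widgets are the following regular expressions. Priming a widget exchanges the two tracks.
$$
\begin{aligned}
\mathsf{Set}(k)&=w^kv^k\beta, &\mathsf{Shift}&=v^*\beta,\\
\mathsf{Mul}&=(uw^M)^*\alpha\ \mathsf{Shift},\qquad &\mathsf{Div}&=(u^Mw)^*\alpha\ \mathsf{Shift},
\end{aligned}
$$
$$
\begin{aligned}
\mathsf{Exp}&=(u'w)^*\alpha'\ \mathsf{Set}'(1)\ (u\,\mathsf{Mul}')^*\alpha\ \mathsf{Shift},\\
\mathsf{Log}&=(w'\,\mathsf{Div})^s(w'\,\mathsf{Div})^*\ u\alpha\ (u'w)^*\alpha'\ \mathsf{Shift}\ \mathsf{Shift}',\\
\mathsf{Zero}&=u^s\alpha\ \mathsf{Set}(s).
\end{aligned}
$$
The widgets $\mathsf{Exp}$ and $\mathsf{Log}$ operate on the number held by the first track, and swap it with the other number. The other number suffers only a constant-factor error, however long the operation takes.

**Lemma 2.** *Let $\Theta=2C^6$. Suppose that one of the following widgets starts in a $C$-valid word with both tracks at rest and values $(a,b)$, where $a,b\ge1$. It ends with both tracks at rest, and:*

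1. *$\mathsf{Exp}$ gives values $(\hat b,\hat a)$ with $\hat b\approx_{C^2}b$ and $\log\hat a\approx_\Theta a$.*
2. *$\mathsf{Log}$ requires $a\ge2^s$, and gives $(\hat b,\hat a)$ with $\hat b\approx_{C^2}b$ and $\hat a\approx_\Theta\log a$.*
3. *$\mathsf{Zero}$ requires $a\le Cs$, and gives $(s,b)$.*

*Exact words at rest have exact extensions by these widgets that realise, respectively, $(a,b)\mapsto(b,M^a)$, $(M^t,b)\mapsto(b,t)$ for $t\ge s$, and $(s,b)\mapsto(s,b)$.*

**Counter Values.** Call the two numbers $X$ and $Y$. The *height* of a number is the count of $\mathsf{Exp}$ minus the count of $\mathsf{Log}$ applied to it since it was last set to $s$. The register is the height of $X$.

Start with $\mathsf{Set}(s)\,\mathsf{Set}'(s)\,\mathsf{Exp}_X$. Replace each transition $(d,m,r)$ by
$$(\mathsf{Log}_X^{\,d}\ \mathsf{Exp}_Y^{\,m})^*\ (\mathsf{Log}_X\ \mathsf{Exp}_Y)^r\ \mathsf{Zero}_X,$$
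after which the names $X$ and $Y$ are exchanged. A subscript selects the primed or unprimed widget, according to the track that currently holds the number. A finite automaton can remember this. The paths to the halting state thus define a regular language $\mathcal L$.

**Lemma 3.** *If the machine halts, $\mathcal L$ contains an exact word. If $\mathcal L$ contains a $C$-valid word, the machine halts.*

**The network.** Let $C=\lceil4\rho^2\rceil$, and let $L\ge8\rho\Delta$ be a positive integer. In the first track $A\to B$, $B'\to D$, process $A$ *owns* $u$, processes $B$ and $B'$ own $v$, and $D$ owns $w$. The test $\alpha$ belongs to the first channel and $\beta$ to the second. The second track is treated likewise. Each process on a track has one clock $x$. The other processes have no timing constraints.

Every process guesses a word, framed by a start marker and an end marker, and handles each symbol as follows.

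1. If it owns the symbol, it waits for $x=L$ and resets $x$. For the start marker, it resets $x$ at an arbitrary moment.
2. Under the guard $x=0$, it reads the symbol from every incoming channel and then writes it to every outgoing channel.

A test must have age zero when read from its own channel. So must the start marker on the four track channels. All other reads are unconstrained. One process checks that its word lies in $\mathcal L$. The target says that all processes have handled the end marker.

**Lemma 4.** *If $\mathcal L$ contains an exact word, the target is reachable in $\mathcal N$. If the target is reachable in $\mathcal N^{\rho,\Delta}$, then $\mathcal L$ contains a $C$-valid word.*

Lemmas 3 and 4 prove Theorem 1.

### 4.2 Decidable Reachability on Stars

**Theorem 5.** *The gap problem with a non-zero tolerance, given in binary as part of the input, is decidable for CTA whose topology is a star. For each fixed star it is PSPACE-complete.*

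We translate the CTA into a counter system. We then show that every exact run of that system can be replaced by a slightly inexact run of bounded length.

**Hub systems.** A *hub system* with $n$ counters is a finite directed multigraph on a set $Q$ of states. Each state $q$ has a set $O(q)$ of *open* counters, and each counter $i$ has a sign $\sigma_i=\pm1$. An edge is silent or has a label in $\{0,\dots,n\}$. Edges labelled 0 are *ticks*. An edge from $q$ to $q'$ *affects* $i$ if its label is $0$ or $i$ and $i\in O(q)\cup O(q')$. Its *effect* on $i$ is then $-\sigma_i$ for a tick and $\sigma_i$ otherwise.

For $0\le\varepsilon\le1/2$, an *$\varepsilon$-run* is a path with real counter values at each position, such that:

- open counters are at least $1-\varepsilon$, and the others are zero;
- an edge changes each counter that it affects by its effect times a factor in $[1-\varepsilon,1+\varepsilon]$, and leaves the other counters unchanged.

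The factors are chosen independently. A run is *accepting* if it leads from a given initial state to a given final state, neither of which has an open counter. Its *tally* is the vector $\tau$ in which $\tau_0$ is the number of ticks and $\tau_i$ is the number of edges labelled $0$ or $i$. Its *weight* is the largest entry of $\tau$.

**Construction of $\mathcal H$.** Rescale time, and $\Delta$ with it, so that all endpoints are integers. Close all intervals, and let $\kappa\ge1$ bound their finite endpoints. Each process becomes a finite automaton with clock values in $\{0,\dots,\kappa,\infty\}$ and with its own moves for a unit delay.

The *lag* of a channel is the number of unit delays taken by its receiver minus the number taken by its sender. A state of $\mathcal H$ stores the states of all processes. For each channel it also stores a lag in $\{0,\dots,\kappa,\mathsf{open}\}$ and a flag saying whether the channel is *sealed*. Counter $i$ holds the excess over $\kappa$ of the lag of leaf $i$. We put $\sigma_i=1$ if this leaf is a receiver and $\sigma_i=-1$ otherwise. The edges are as follows.

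1. A unit delay of the hub is labelled 0, and one of leaf $i$ is labelled $i$. It updates the lags concerned, which may not become negative. Raising the lag $\kappa$ opens it. Lowering an open lag either leaves it open or sets it to $\kappa$.
2. A write and a matching read on an unsealed channel form one silent edge, provided the lag lies in the interval of the read. An open lag lies in exactly the unbounded intervals.
3. Internal moves are silent edges. So are writes that will never be read, and these seal their channel.
4. A silent edge enters the final state when the target is reached and all lags are zero.

**Lemma 6.** *If the target is reachable in $\mathcal N$, then $\mathcal H$ has an accepting $0$-run. If $\mathcal H$ has an accepting $\varepsilon$-run and $\frac{1+\varepsilon}{1-\varepsilon}\le\max(\rho,1+\Delta/\kappa)$, then the target is reachable in $\mathcal N^{\rho,\Delta}$.*

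The next lemma is the main step. It fails to have a counterpart for the networks of Theorem 1. What distinguishes a star is that a long delay of the hub perturbs all open counters at once.

**Lemma 7.** *Fix $n$. For $0<\eta\le1/4$ there is a bound $B=2^{\mathrm{poly}(|Q|,1/\eta)}$ such that a hub system with an accepting $0$-run has an accepting $\eta$-run of weight at most $B$.*

**Lemma 8.** *For $n,\eta,B$ as above, there is a nondeterministic procedure that accepts if there is an accepting $\eta$-run of weight at most $B$, and only if there is an accepting $2\eta$-run. Apart from queries to the graph, it uses space $O(\log(|Q|/\eta))$.*

These lemmas are proved in Appendices B, C and D.

**Complexity: Upper and Lower Bounds.** Choose $\varepsilon>0$ as in Lemma 6 and run the procedure with $\eta=\varepsilon/2$. Both $|Q|$ and $1/\eta$ are at most exponential in the input, and edges can be recognised in polynomial time. Savitch's theorem gives PSPACE for fixed $n$. All constants and polynomials in the proofs are computable from $n$, which gives decidability for all stars.

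For hardness, one process simulates a linear bounded automaton with $m$ binary cells, with $\rho=\Delta=1$. It works in periods of $2m$ steps. Each step is timed by testing a clock against $L=2m+2$ and resetting it. Clock $x_i$ is reset at the start of step $2i-1$ or of step $2i$, according to the content of cell $i$. At the start of step $2i-1$ of the next period, the test $x_i=2mL$ or $x_i=(2m-1)L$ recovers this content. The total error is at most $2m+1<L$, so the wrong test never succeeds. The first period writes the input, and each later one performs a move. This completes the proof of Theorem 5.

Define the *safety margin* of $\mathcal N$ as the infimum of the $\Delta$ for which the target is reachable in $\mathcal N^{1,\Delta}$.

**Corollary 9.** *For each non-zero tolerance, the gap problem for polytrees of diameter at most $d$ is decidable if and only if $d\le2$. The safety margin of a star is computable to any precision. For pipelines of six processes and any $\Delta>0$, no algorithm distinguishes margin $0$ from margin at least $\Delta$.*

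*Proof.* Only the second claim needs an argument. Let $\kappa$ bound the finite endpoints. The margin is at most $\kappa$ or infinite, since $\mathcal N^{1,\kappa}$ can execute every untimed run in zero time. For a precision $\delta$, apply Theorem 5 to $\mathcal N^{1,k\delta}$ with tolerance $(1,\delta)$, for $k=0,\dots,\lceil\kappa/\delta\rceil$. The first YES places the margin within $\delta$ of $k\delta$. If there is none, the margin is infinite. ∎

## 5 Discussion

The undecidability of timed communication has two sources. On stars it depends on perfect precision, and any tolerance removes it. With two disjoint tracks it survives every finite tolerance. The NO instances of Theorem 1 come from the non-halting machines. Consequently, no sound method with checkable certificates can prove safe all the six-process pipelines that are safe with a prescribed tolerance.

Lemma 3 also has a meaning without channels. Take one counter for each of the four tested pairs. The lemma then shows that four-counter machines have an undecidable gap problem when every increment and decrement may be wrong by an arbitrary fixed factor.

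We have not classified the polytrees that are neither stars nor contain two disjoint tracks. In particular, the least number of processes giving undecidability is four, five or six. The exact complexity when the star is part of the input is also open.

# Appendix

## A Proof of Theorem 1

### A.1 Proof of Lemma 2

Suppose $\mathsf{Mul}$ starts at value $a\ge1$ and its loop runs $k$ times. The test $\alpha$ gives $k\approx_Ca$, and the test $\beta$ shows that the new value is $\approx_CMk$. So $\mathsf{Mul}$ multiplies the value by a factor in $[2,2C^4]$. Likewise $\mathsf{Div}$ divides it by a factor in this range. Values remain positive integers.

In $\mathsf{Exp}$, the first loop runs $k\approx_Cb$ times and empties the second track. The second loop runs $t\approx_Ca$ times, which gives $2^t\le\hat a\le(2C^4)^t$. It contains no unprimed $v$, $w$ or $\beta$, so the final $\mathsf{Shift}$ gives $\hat b\approx_Ck$.

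In $\mathsf{Log}$, let $t\ge s$ be the number of divisions. The factor $u\alpha$ forces the remaining value into $[1,C]$, so $2^t\le a\le C(2C^4)^t$. The value $b$ is copied as before, and $\mathsf{Shift}'$ gives $\hat a\approx_Ct$.

Since $t\ge1$ and $C\log(2C^5)\le\Theta$, items 1 and 2 follow. Item 3 follows from the test $\alpha$. For exact extensions, run each loop until its test holds with equality. ∎

### A.2 Proof of Lemma 3

Put $G=C^8$, $F=G\Theta$ and $\Gamma=2F\Theta$. Choose $s$ such that
$$2^{s/F}>Cs\,(G\Gamma)^2 .$$

If the machine halts, represent height $i$ by $t_i$, where $t_0=s$ and $t_{i+1}=M^{t_i}$. Lemma 2 gives an exact word.

Now take a $C$-valid word in $\mathcal L$. We show by induction along it that $\mathsf{Log}$ is never applied at height zero, and that $\mathsf{Zero}$ is applied only at height zero. This suffices. If the loop of a transition $(d,m,r)$ runs $k$ times, then $X$ must have had height $dk+r$, and $Y$ ends at height $mk+r$.

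As long as the claim holds, each number repeats the following pattern: it is set to $s$, undergoes some $\mathsf{Exp}$, then some $\mathsf{Log}$, then $\mathsf{Zero}$. Between two consecutive operations on it, it is copied at most four times, so it changes by a factor of at most $G$.

Within one repetition, let $a_0=s$, and let $a_i$ be the value just after the $i$th $\mathsf{Exp}$. Then $\log a_{i+1}\approx_Fa_i$, and hence $a_i\ge2^{s/F}$ for all $i\ge1$.

We claim that just after any operation that brings the number to height $i$, its value is $\approx_\Gamma a_i$. On the way up this is the definition of $a_i$. Suppose that $\mathsf{Log}$ is applied at height $i\ge1$, to a value $b\approx_{G\Gamma}a_i$. Since $a_i\ge(G\Gamma)^2$, the result $\hat a$ satisfies
$$\hat a\ \approx_\Theta\ \log b\ \approx_2\ \log a_i\ \approx_F\ a_{i-1}.$$
This proves the claim.

So at height zero the value is at most $G\Gamma s<2^s$, which excludes $\mathsf{Log}$. At positive height it is at least $2^{s/F}/(G\Gamma)>Cs$, which excludes $\mathsf{Zero}$. ∎

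### A.3 Proof of Lemma 4

Take an exact word of length $N$. Contract the four track channels, and number the vertices of the resulting polytree in topological order. Let the processes in vertex $g$ start at time $gLN$, and let each spend time only on the letters that it owns. On a track channel, exactness makes all ages non-negative, and zero at the tests. Every other channel leads to a later vertex, so its ages are non-negative too. Ordering simultaneous events by their position in the word, and then topologically, gives a run of $\mathcal N$.

Conversely, take a run of $\mathcal N^{\rho,\Delta}$ that reaches the target. All processes handle the same word, because the topology is connected and every end marker is read.

Consider a track channel and one of its tests, or the start marker. Let $P$ and $P'$ be the times of the latest resets of the sender and the receiver when they handle it. The write occurs in $[P,P+\Delta]$, the read occurs in $[P',P'+\Delta]$, and the age lies in $[0,\Delta]$. Thus $P'-P\in[-\Delta,2\Delta]$.

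If the two ends take $k$ and $k'$ steps between consecutive tests, in either order, it follows that
$$k(L/\rho-\Delta)\le k'(\rho L+\Delta)+3\Delta .$$
For $k\ge1$ this gives $kL/(2\rho)\le2\rho Lk'$, so $k\le Ck'$. ∎

## B Proof of Lemma 6

Take a run of $\mathcal N$ and round all its timestamps down. This preserves closed constraints with integer endpoints [12]. Each process now has a sequence of moves, and all have the same number of unit delays.

Cut the sequences of the hub and of leaf $i$ at the writes and reads of those messages on their channel that are eventually read. Insert each segment of the leaf at the beginning of the corresponding segment of the hub if the leaf is a receiver, and at its end otherwise. At a cut, the lag is the age of the message. It is zero at both ends of the run. Between cuts it first rises and then falls, so it is never negative. This gives an accepting $0$-run.

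Conversely, take an accepting $\varepsilon$-run and let $\lambda=\frac{1+\varepsilon}{1-\varepsilon}$. Consider a stretch from an edge that opens counter $i$ to the edge that closes it. At a position in this stretch, let $I^-,D^-$ count its earlier increments and decrements of $i$, and let $I^+,D^+$ count the later ones. The counter is non-negative, so $D^-\le\lambda I^-$ and $I^+\le\lambda D^+$. Define
$$
y=\begin{cases}\min(\lambda I^--D^-,\ D^+-I^+/\lambda)&\text{if }\sigma_i=1,\\ \min(I^--D^-/\lambda,\ \lambda D^+-I^+)&\text{if }\sigma_i=-1.\end{cases}
$$
This function is non-negative and vanishes at both ends of the stretch. It changes by exactly $-\sigma_i$ at a tick. At a delay of leaf $i$ it changes by $\sigma_i\theta$ for some $\theta\in[1/\lambda,\lambda]$. Give that delay the duration $\theta$. Give duration 1 to all delays of the hub, and to delays of leaves outside such stretches.

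The real lag now equals the stored lag when it is closed, and equals $\kappa+y$ when it is open. So all age constraints hold. A clock that has counted $k$ delays has its real value in $[k/\lambda,\lambda k]$, so the widened guards hold by the assumption on $\lambda$. Sorting the events by time, with ties broken by their order in the run and writes before matching reads, gives a run of $\mathcal N^{\rho,\Delta}$. ∎

## C Proof of Lemma 7

### C.1 Profiles and Similarity

We use induction on the set of counters that are tracked. For $S\subseteq\{1,\dots,n\}$, an *$\varepsilon$-run on $S$* is a path along which all counters outside $S$ stay open, with values only for the counters in $S$, subject to the rules of Section 4.2. A *configuration* $c$ is a state with such values. Its *size* $\|c\|$ is the maximum of 1 and its values. The *profile* of a run is $(x,x',\tau)$, where $x$ and $x'$ are its first and last values and $\tau$ is its tally.

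Consider two tuples with entries in $\{0\}\cup[1/2,\infty)$, and adjoin an entry 1 to each. For $K>2$, they are *$K$-similar*, written $z\sim_K\bar z$, if they have zeros in the same places and corresponding ratios of positive entries are equal, or both at least $K$, or both at most $1/K$. This is an equivalence relation. Similar configurations must also have the same state. We call the entries of $\bar z$ the *stretched* entries.

We need two facts. The second is the usual back-and-forth argument for linear orders, applied to logarithms.

**(S1)** Similarity preserves entries below $K$, and inequalities $z_a\le cz_b$ with $1/K<c<K$. It changes a ratio $z_a/z_b\le1$ by at most $1/K$. Hence a linear equation with $m$ terms, and coefficients of absolute value at most 3, is preserved up to $3m/K$ times the largest entry involved.

**(S2)** If $z\sim_{K^{m+1}}\bar z$ and $t$ has $m$ entries, then $(z,t)\sim_K(\bar z,\bar t)$ for some $\bar t$ with entries at most $K^m\max(1,\bar z)$.

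For (S2), sort the entries. It suffices to treat consecutive ratios. Inside an unchanged gap of $z$, and below its least entry, keep all ratios. A changed gap has ratio at least $K^{m+1}$ in both tuples, so one of the parts into which $t$ divides it has ratio at least $K$. Cap the other parts at $K$ and let this part take the rest. Above the largest entry, cap all ratios at $K$.

**Proposition 10.** *Fix $n$. For $\eta>0$ there is $K=2^{\mathrm{poly}(|Q|,1/\eta)}$ with the following property. Let $\pi$ be an $\varepsilon$-run on $S$ with profile $z$ and $h$ ticks, where $\varepsilon+\eta\le1/2$.*

*(a) For each $\bar z\sim_Kz$, there is an $(\varepsilon+\eta)$-run on $S$ between the same states whose profile is $\approx_{1+\eta}\bar z$.*

*(b) For $\bar z=z$, such a run can be chosen to visit a configuration in which every value is at most $K$ or at least $h/K$.*

Lemma 7 follows from (a). By (S2), the profile $(0,0,\tau)$ is $K$-similar to one with entries at most $K^{n+1}$.

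**Conventions.** Assume the proposition for all proper subsets of $S$. We work with a finer precision $\xi$. In this appendix, $O(\cdot)$ hides factors that are polynomial in $|Q|$ and independent of $\xi$.

- *Few* means at most polynomially many in $|Q|$ and $1/\xi$.
- A number is *moderate* if its logarithm is bounded by such a polynomial.
- A run is *good* if it is an $(\varepsilon+O(\xi))$-run.
- The symbol $\approx$ means $\approx_{1+O(\xi)}$.

No bound depends on $\pi$, and the constructions below are nested only a bounded number of times. Taking $\xi=\eta/\mathrm{poly}(|Q|)$ therefore makes all terms $O(\xi)$ smaller than $\eta/100$.

The *grid* consists of 0 and the integer powers of $1+\xi$. For moderate $K$, configurations with values on the grid fall into few $K$-similarity classes.

### C.2 Basic Operations

Take $O(1)$ good runs whose adjacent endpoints have the same state and values related by $\approx$. They can be *glued* into one good run by multiplying each counter, in each part, by a constant $\approx1$. To join unboundedly many runs we need exact endpoints. Call a run *full* if $x_i,x_i'\le20\tau_i$ for all $i\in S$.

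**Lemma 11.** *The end values of a full good run can be adjusted to any values $\approx$ them. The result is a good run on the same path, and every value changes by a factor $\approx1$.*

*Proof.* Consider a last value $x_i'>0$, and put $k=\lceil x_i'/20\rceil$. The final stretch in which $i$ is open, including the edge that opens it, has at least $k$ edges affecting $i$. If $i$ is never closed this follows from fullness, and otherwise it holds because steps have size at most $3/2$. Spread the correction evenly over the last $k$ such edges. Their factors change by $O(\xi)$, and all values that change are at least $x_i'/2$. First values are symmetric. ∎

A cycle is *idle* if it affects no counter of $S$. A run with $h$ ticks is *free* if some counter of $S$ exceeds $4h$ at every position. A good run with profile $z$ is *elastic* if, for a moderate $K$, every $\bar z\sim_Kz$ is $\approx$ the profile of a good run between the same states.

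**Lemma 12.** *Good runs that are single edges, powers of simple idle cycles, or free are elastic. So is a concatenation of $O(1)$ elastic runs.*

*Proof.* Along a single edge, either both values of a counter are unchanged by similarity, or both are at least $K-2$. In the second case their ratio is $1+O(1/K)$, and we take the edge from the stretched first value.

A power of an idle cycle has profile $(x,x,mt)$, where $t$ has entries at most $|Q|$. The stretched tally is $\bar mt$, with $\bar m=m$ or $\bar m\ge K/|Q|$. Round $\bar m$ to an integer.

Suppose counter $j$ makes a run free. Let $a$ and $b$ be its average factors on edges labelled $j$ and on ticks, taken to be 1 if there are none. Then
$$x_j'-x_j=\sigma_j\bigl(a(\tau_j-\tau_0)-b\tau_0\bigr).\tag{1}$$
Assume $\sigma_j=1$; the other case is its time reversal. Then $x_j,\tau_0,\tau_j\le4x_j'$. By induction there is a good run on $S\setminus\{j\}$ with approximately the stretched profile. *Restore* counter $j$ along it, starting at $\bar x_j$ and using the constant factors $a$ and $b$. By (1) and (S1), it ends at a value $\approx\bar x_j'$. It never falls more than $3/2$ per tick below $\bar x_j$, and $\bar x_j\ge4\bar\tau_0$. So it respects the lower bound for open counters.

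For a concatenation, extend the similarity to the profiles of all parts by (S2). Replace each part and glue. The tallies add up correctly by (S1). ∎

Mark the first visit of $\pi$ to each state. Between marks, delete simple idle cycles for as long as possible. Reinsert them at the marks, using one representative for each base state and tally. This preserves the profile. It writes $\pi$ as $O(1)$ powers of idle cycles and $O(1)$ runs without idle cycles.

It suffices to prove (a) for each of these parts, and (b) for a part with the most ticks. For a power of an idle cycle, (b) is immediate: if it contains a tick, all counters of $S$ are zero on it. So **assume that $\pi$ has no idle cycle**. If $S=\emptyset$, it has fewer than $|Q|$ edges and we are done.

Otherwise, any $|Q|$ consecutive edges include one that affects $S$. Edges labelled $i$ move counter $i$ in one direction, and only ticks move it back. A subrun from $c$ to $c'$ with $h'$ ticks therefore has length
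$$O(h'+\|c\|+\|c'\|).\tag{2}$$

### C.3 Blocks and Checkpoints

Call a run with $h'$ ticks *complete* if every counter of $S$ is at most $8h'$ at some position. A run containing a complete run is complete. In a complete run, counter $i$ never exceeds $10\tau_i$. So the run is full, and it stays full under the approximations we make. Moreover, $x_i\le10h'$ if $\sigma_i=1$, and $x_i'\le10h'$ if $\sigma_i=-1$.

Repeatedly cut off the shortest complete prefix of $\pi$ that has at least one edge. This gives *blocks*, followed by a remainder that is free or has no edge. If we remove the last edge of a block, what is left has no edge, or has a counter that stays above eight times its number of ticks.

Let block $k$ have $h_k$ ticks. If it is neither first nor last, all its values are $O(h_{k-1}+h_k+h_{k+1})$. For $\sigma_i=1$, compare with the start of the next block. For $\sigma_i=-1$, compare with the end of the previous one.

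Go through the blocks in order of decreasing $h_k$, choosing each block that has no chosen neighbour. Consecutive chosen blocks are separated by one or two others. Each unchosen block has a chosen neighbour with at least as many ticks. If fewer than four blocks are chosen, (a) follows from Lemma 12. Otherwise number the chosen blocks $0,\dots,r+1$ along $\pi$, and let $s_j$ be one plus the number of ticks of the $j$th.

For $1\le j\le r$, modify the $j$th chosen block as follows. Remove its last edge, drop the counter that makes the rest free, and apply (b) inductively. Restore that counter as in Lemma 12. It stays above six times the number of ticks, so this part remains free. Glue the last edge back, and recover the original endpoints by Lemma 11. The configuration supplied by (b) is the *checkpoint* $c_j$. For a block of one edge, take its first configuration.

The checkpoints divide the run into a *head*, the *links* from $c_j$ to $c_{j+1}$, and a *tail*. Each contains an unmodified block, so it is complete. By Lemma 11 we may therefore round all checkpoints up to the grid. Each of these parts consists of $O(1)$ free runs and edges, so it is elastic. For a moderate $K_0\ge2$,
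$$
\begin{gathered}
\text{every value of }c_j\text{ is at most }K_0\text{ or at least }s_j/K_0,\\
s_j=O(\|c_j\|),\qquad \|c_j\|=O(s_{j-1}+s_j+s_{j+1}).
\end{gathered}\tag{3}
$$
The bound on $s_j$ comes from the restored counter. By (2), the link from $c_j$ has weight $O(s_{j-1}+\dots+s_{j+2})$. Also by (2), the *middle* of the run, from $c_1$ to $c_r$, has weight $O(1+h)$.

### C.4 Connecting Checkpoints

A pair $(d,d')$ of configurations is *cheap* if a full good run leads from exactly $d$ to exactly $d'$, with weight at most a moderate multiple of $\max(\|d\|,\|d'\|)$.

By elasticity, (S2) and Lemma 11, there is a moderate $K_1>K_0$ such that every pair $K_1$-similar to some $(c_j,c_{j+1})$ or $(c_j,c_{j+2})$ is cheap. Call these pairs *hops*. Fix a moderate $R\ge2$ that exceeds $3K_0K_1$ times the hidden factor in the last bound of (3).

A checkpoint $c_j$ with $1<j<r$ is *level* if $s_{j-1},s_{j+1}\le Rs_j$. The level checkpoints divide the middle into *legs*. In a leg from $c_a$ to $c_b$, every interior $s_j$ has a neighbour more than $R$ times as large. Hence there is $p$ with $a\le p<b$ such that
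$$s_j>Rs_{j+1}\quad(a\le j<p),\qquad s_{j+1}>Rs_j\quad(p<j<b).\tag{4}$$

Let $\mathcal G$ be the multigraph whose edges are the legs. Its vertices are the level checkpoints, with equal configurations identified, and two separate vertices for $c_1$ and $c_r$. A *walk* is a non-empty sequence of consecutive links on a path of $\mathcal G$.

**Lemma 13.** *For a moderate $K$, every pair $K$-similar to the endpoints of a walk is cheap.*

*Proof.* **Within a leg.** Let $p+2\le j$ and $j+2\le l\le b$. By (3), (4) and the choice of $R$, every value of $c_l$ is at most $K_0$ or at least $K_1\|c_j\|$. So if $c_l\sim_{K_1}c_{j+2}$, then $(c_j,c_l)$ is a hop.

To reach a later checkpoint, always hop to the last such $c_l$ that does not pass it. Each hop exhausts a similarity class, so few hops suffice. The descending part of the leg is symmetric, and $O(1)$ further hops cover what is left. By (S2), there is a moderate $K_2$ such that every pair $K_2$-similar to some $(c_j,c_l)$, with $j<l$ in one leg, is cheap. Call these pairs *jumps*.

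A walk consists of whole legs between level checkpoints, possibly preceded and followed by a walk within one leg. By (S2), it remains to treat the former.

**A one-counter automaton.** At a level checkpoint, let $I$ be the set of counters above $K_0$. By (3), their values are within a moderate factor of each other. Write the least of them as $(1+\xi)^e$, with $e=0$ if $I=\emptyset$. Divide the values in $I$ by this number. The resulting configuration, together with $I$, is the *shape* $\ell$ of the checkpoint. There are few shapes. Let $\ell[f]$ denote $\ell$ with its values in $I$ multiplied by $(1+\xi)^f$.

For $e,e'\in\mathbb N$, whether $(\ell[e],\ell'[e'])$ is a jump depends only on the shapes and on $e$, $e'$ and $e'-e$ truncated to $[-T,T]$, for a polynomially bounded $T$. Jumps can thus be generated by a one-counter automaton with unit updates and zero tests. For each admissible combination, a path from a state $\ell^{\rm out}$ to a state $\ell'^{\,\rm in}$ checks $e$, adds the difference, and checks $e'$. It has one self-loop, with update $\pm1$, if the difference is truncated.

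Join $\ell^{\rm in}$ to $\ell^{\rm out}$ by a move with update 0. The *relaxed* automaton also allows the updates $\pm1$ on this move. Let $M$ be the number of states, which is polynomially bounded. By Lemma 11, every relaxed path from an out-state to an in-state yields a full good run.

**Changing the end values.** Suppose the unrelaxed automaton has a path from value $e$ to value $e'$. Suppose also that $f,f',f'-f$ agree with $e,e',e'-e$ after truncation at $2(M^2+M)$. We claim that there is a relaxed path from $f$ to $f'$ between the same states.

Split the path at its first and last visits to its minimum $m$, into a descent, a centre and an ascent. The ascent has no zero test. If it rises by at least $M$, two of its last visits to the values $m,\dots,m+M$ have the same state. Delete the cycle between them. Repeat until the rise is below $M$.

The last deleted cycle has a gain $g\in[1,M]$, never falls below its start, and can be reinserted any number of times. If it uses a move from an in-state to an out-state, it has a relaxed variant of gain $g+1$. Otherwise it consists of self-loops of gain 1. In both cases every rise of at least $M^2+M$ is attainable. The descent is symmetric.

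By the argument for (S2), in additive form, choose $m'$ such that $(0,m,e,e')$ and $(0,m',f,f')$ have the same differences after truncation at $M^2+M$. If $m=0$, then $m'=0$ and we keep the centre. Otherwise the centre has no zero test, and we translate it to $m'$. Adapting the descent and the ascent proves the claim.

**The weight.** A shortest relaxed path from $f$ to $f'$ repeats no configuration. It also stays at or below $\max(f,f')+M^2$, by hill-cutting [19]. Otherwise two values above $\max(f,f')$ would have the same pair of states at their last visit before the peak and their first visit after it, and both parts between them could be deleted. The weights of its jumps are therefore bounded by a geometric sum, whose total is a moderate multiple of $(1+\xi)^{\max(f,f')}$.

Finally, for a large enough moderate $K$, a pair $K$-similar to level checkpoints $(\ell[e],\ell'[e'])$ has the form $(\ell[f],\ell'[f'])$ with real $f,f'\ge0$. Here $f=0$ if the set $I$ of $\ell$ is empty, and likewise for $f'$. Their integer parts satisfy the hypothesis of the claim. Lemma 11 corrects the endpoints. ∎

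### C.5 Proof of Proposition 10(a)

Lemma 13 bounds the tally, but we must also reproduce it. Call a path of $\mathcal G$ *thin* if it repeats no vertex, except possibly by ending where it starts.

The *size* $H$ of a leg is the larger size of its endpoints. Consider a link with $t$ links between it and the nearer end of its leg. By (3) and (4), its weight is $O(RH2^{-t})$. For $t=0$ this uses that the end is level, so the first and last links of the middle are exceptions.

Sizes are powers of $1+\xi$, and there are few vertices of each size. So a thin path has few legs of each size. Summing geometric series over sizes and over $t$ gives the following, for a thin path whose largest leg has size $H$.

**(T)** Apart from the two exceptions, its links have total weight at most a moderate multiple of $H$. For any $K_*$, all but $\mathrm{poly}(|Q|,1/\xi,\log K_*)$ of its links have total weight at most $H/K_*$.

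**Lemma 14.** *For a moderate $K$, if $(d,d',\bar\tau)$ is $K$-similar to the profile of a thin path, then a good run leads from exactly $d$ to exactly $d'$, with tally within $O(\xi)\max\bar\tau$ of $\bar\tau$ in each entry.*

*Proof.* Let the path have weight $W$, put $\bar W=\max\bar\tau$, and let $K_*$ be moderate. If $W<K_*$, fullness and (S1) show that its profile is unchanged for $K>20K_*$, and we use the path itself.

Otherwise $H\le20W$. By (T), we can keep few links so that the discarded ones have total weight at most $W/K_*$. Extend the similarity to the profiles of the kept links. Realise their stretched profiles, with exact endpoints, by elasticity and Lemma 11. By (S1), their tallies sum to $\bar\tau$ up to $O(\xi+1/K_*)\bar W$.

Each maximal sequence of discarded links is a walk whose endpoints have size at most $20W/K_*$. Its stretched endpoints have size at most $20\bar W/K_*$. Lemma 13 joins them with weight at most $\Lambda\bar W/K_*$, where $\Lambda$ is moderate and independent of $K_*$. The number of these walks is polynomial in $|Q|$, $1/\xi$ and $\log K_*$. So a large enough moderate $K_*$ makes their total weight at most $\xi\bar W$. ∎

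Now extend the given similarity to the profiles of the head, middle and tail. Let the middle have weight $W$, stretched to $\bar W=\mu W$. If $W=0$ or $h=0$, its profile has entries $O(1)$ and is unchanged, so we keep it. Assume otherwise. Then $W=O(h)$.

The *direction* of a cycle of positive weight is its tally divided by its weight, rounded down to multiples of $\xi$. There are few directions, say $D$. Put $\theta=\xi W/D$. For each direction that occurs among simple cycles of $\mathcal G$ with weight in $(0,\theta]$, choose such a cycle as its representative. Mark one visit of the middle to a vertex of each representative.

Between marks, delete simple cycles of weight at most $\theta$ for as long as possible. Cut what remains at the marks, and then greedily into single legs and pieces of weight at most $\theta$. All pieces are thin, and there are $O(D+W/\theta)$ of them, hence few. Extend the similarity to these pieces and to the representatives, and apply Lemma 14 to each. The resulting runs fit together exactly. By (S1), the pieces contribute $\mu$ times their original tally, up to $O(\xi)\bar W$ in total.

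Suppose that the deleted cycles of some direction had total weight $V$. The new run for its representative is a loop of some weight $w\le2\mu\theta$, with the same direction up to $O(\xi)$. Repeat it $\lfloor\mu V/w\rfloor$ times at its mark. This gives $\mu$ times the tally of those cycles, up to $O(\xi)\mu V+w$. Over all directions, the error is $O(\xi)\bar W+2D\mu\theta=O(\xi)\bar W$.

So the stretched tally of the middle is realised up to $O(\xi)\bar W=O(\xi)\bar h$, where $\bar h$ is the stretched number of ticks of $\pi$. Every entry of the stretched tally of $\pi$ is at least $\bar h$, so this is a relative error $O(\xi)$. The head and tail are elastic, and gluing proves (a). ∎

### C.6 Proof of Proposition 10(b)

Let $K_*$ be a large moderate number. If $h\le2K_*$, any configuration will do, since positive values are at least $1/2$. If some block, or the remainder, has at least $h/K_*$ ticks, apply the checkpoint construction to its free part and glue.

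Otherwise there are many blocks, and every checkpoint has size $O(h/K_*)$. The head and tail have $O(h/K_*)$ ticks, so the middle has weight at least $h/2$. Its first and last links have weight $O(h/K_*)$. By (T), the middle is not thin when $K_*$ is large enough. It therefore contains a closed walk at a level checkpoint $\ell[e]$.

Let $K$ be as in Lemma 13. There is a polynomially bounded $T'$ such that the pairs $(\ell[f],\ell[f])$ with $f\ge T'$ are all $K$-similar. If $e\le T'$, then $\ell[e]$ has moderate size and we are done. Otherwise all these pairs are cheap. By Lemma 11, a loop at $\ell[f]$ can be adjusted to end at $\ell[f\pm1]$.

Insert a detour that descends in this way from $\ell[e]$ to $\ell[T']$ and climbs back. Its weight is bounded by a geometric sum, whose total is $h/K_*$ times a moderate number independent of $K_*$. For large enough $K_*$ this is at most $\xi h$, so the tally changes by a factor $\approx1$. The configuration $\ell[T']$ has moderate size. This proves (b), and completes the induction. ∎

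## D Proof of Lemma 8

We use the grid of Appendix C, with $\xi$ a small constant multiple of $\eta$. Here $O(\cdot)$ depends only on $n$. All values in an accepting run of weight at most $B$ are at most $2B$. A relevant grid point can therefore be stored, by its exponent, in $O(\log(|Q|/\eta))$ bits.

By induction on $S$, we build a nondeterministic test for two states and a grid profile. It accepts the upward rounding of the profile of every $\eta$-run on $S$ whose values and weight are at most $2B$. It accepts only profiles that are $\approx$ that of an $(\eta+O(\xi))$-run.

**Free runs and blocks.** Single edges are checked directly. For a run in which counter $j$ stays above $8\tau_0$, call the test for $S\setminus\{j\}$. Check that $x_j$ and $x_j'$ are at least $1-\eta$ and exceed $4\tau_0$. Guess the two average factors to precision $\xi$, and check (1) up to $O(\xi)\max(x_j,x_j')$. Restoring counter $j$ as in Lemma 12 shows that this is sound.

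For a block, guess the rounded profiles of its two parts and test them. Check that their tallies add up approximately, and that $x_i,x_i'\le11\tau_i$ for all $i\in S$.

**Sequences of blocks.** The accepted blocks are the edges of a graph on grid configurations, labelled by tallies. It has polynomially many vertices, say $N$. By Lemma 11, each edge can be realised with exact endpoints, so errors do not accumulate along paths. Conversely, every run rounds to a path followed by a remainder, which is tested as above. It remains to guess the approximate tally of a path.

Delete simple cycles between first visits to vertices. This leaves at most $N^2$ edges, and every vertex of the path is still visited. Group the deleted cycles by base vertex and rounded tally, and discard those of tally zero. Replace each group by a power of one of its members, with an exponent that has $O(\log(1/\xi))$ significant bits. The total tally changes by a factor $\approx1$.

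The test guesses the short path, and the polynomially many cycles with their exponents, one edge at a time. It sums polynomially many non-negative terms in floating point. Mantissas and exponents of $O(\log(|Q|/\eta))$ bits keep the relative error below $\xi$.

The recursion has depth at most $n+1$. To finish, guess a tally and run the test for the set of all counters, between the initial and final states. ∎
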